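\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}

\title{The Approximation Threshold of Data Source Selection\\ for Bayesian Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian learner must buy a cheapest subset of $n$ data sources that keeps its steady-state error below a prescribed bound in each of $m$ possible states of the world. Ye, Mitra and Sundaram proved this problem NP-hard and gave greedy algorithms whose guarantees depend on the prior. We determine its approximation threshold, including the leading constant. Let $R_{\max}$ be the largest error bound and let $K=\min\{m,\lfloor 1/(1-R_{\max})\rfloor\}$. First, we prove that for every $\gamma\in[0,1]$ and $\epsilon>0$, the ratio $(1+\gamma-\epsilon)\ln m$ is NP-hard to achieve on instances with $K\le m^\gamma$. Next, for a uniform prior and a common error bound, we use a truncated entropy to lower the greedy guarantee from as much as $3\ln m$ to $(1+o(1))\ln m$. Finally, for arbitrary priors, costs and error bounds, we give a deterministic algorithm with ratio $\ln(mK)+O(\sqrt{\ln m\ln\ln m})$, which matches the lower bound. It meets every error bound exactly and uses $m^{O(1)}n\ln n$ arithmetic operations. In particular, the threshold of the unrestricted problem is $2\ln m$.
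\end{abstract}

\section{Introduction}
A learner who applies Bayes' rule to a stream of observations eventually rules out every state of the world whose observations are distributed differently from those of the true state. The states that survive keep their prior odds. The long-run error is therefore decided by which sensors, tests or experiments supply the stream. When these data sources have prices, one would like the cheapest collection that makes the error acceptable, whichever state turns out to be true.

Ye, Mitra and Sundaram \cite{YMS} formalized this task as the Bayesian Learning Data Source Selection (BLDS) problem. In this paper, we ask how close to the minimum cost a polynomial-time algorithm can come. We answer the question up to lower-order terms, as a function of the number $m$ of states and of the largest error that is tolerated.

\subsection{Related Work}
In \cite{YMS}, BLDS is shown to be NP-hard and is rewritten as the problem of covering a submodular function $z$ on the set $[n]$ of sources. Wolsey's analysis \cite{Wolsey} then bounds the ratio of the greedy algorithm by logarithms of ratios of increments of $z$ \cite[Theorem~8]{YMS}. For a uniform prior and a common error bound $R$ that is a multiple of $1/m$, the explicit bound in \cite{YMS} is $1+3\ln m+\ln(1-R)$. For general priors, the ratio of that algorithm can be linear in $m$ (Section~\ref{sec:interpret}). A faster variant \cite[Theorem~9]{YMS} makes $O(\frac n\epsilon\ln\frac n\epsilon)$ queries when the costs are within a polynomial factor of each other. It guarantees only a $1-\epsilon$ fraction of $z([n])$, so its output may violate the error bounds. Bhargav, Ghasemi and Sundaram \cite{BGS} carried the greedy analysis over to misclassification penalties.

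The best prior-independent guarantee that we know of comes from work on multiple partial covering constraints \cite{IV,CIQVZ}. Chekuri, Inamdar, Quanrud, Varadarajan and Zhang \cite{CIQVZ} give a randomized $O(\alpha+\log s)$-approximation for $s$ weighted coverage constraints, where $\alpha$ is an LP-based ratio for the underlying set cover instances. BLDS consists of $m$ such constraints on the pairs of states, so their theorem gives the ratio $O(\log m)$. It does not identify the best constant. A fixed number of constraints is treated in \cite{BCK}. Sharp constants are known for covering integer programs \cite{CHS,CQ}, whose constraints are linear.

When all error bounds are zero, BLDS is the test set problem. Berman, DasGupta and Kao \cite{BDK} obtained the ratio $1+\ln m$ for unit-cost two-outcome tests by an entropy-based greedy rule, together with a matching hardness result. Chen, Hu and Wang \cite{CHW} extended the rule to weighted tests with several outcomes, with ratio $1+\ln m+\ln\log_2m$. The threshold $\ln m$ for zero error is thus not new, and our use of entropy builds on these papers.

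\subsection{Contributions}
Let $K$ be as in the abstract. First, we show that the ratio $(1+\gamma-\epsilon)\ln m$ is NP-hard to achieve when $K\le m^\gamma$ (Theorem~\ref{thm:hard}). For $\gamma=1$ this is twice the bound that the set cover reduction of \cite{YMS} yields. Next, we prove that a truncated entropy is submodular. For a uniform prior and a common error bound, this gives a fast greedy algorithm with ratio $(1+o(1))\ln m$ (Theorem~\ref{thm:fast}). Finally, our main result (Theorem~\ref{thm:main}) is a deterministic algorithm for all instances with ratio
\[
\ln(mK)+O\big(\sqrt{\ln m\,\ln\ln m}\big)\le(2+o(1))\ln m .
\]
Both algorithms return feasible sets, make no assumption on the costs, and take time nearly linear in $n$. The Appendix derives the optimal leading constant for general systems of weighted coverage constraints.

\subsection{Notation and Terminology}
We write $[n]=\{1,\dots,n\}$ and $\ln_+y=\max\{0,\ln y\}$, with $\ln_+0=0$. For a vector $x$ and a set $A$ of indices, $x(A)=\sum_{i\in A}x_i$. The inner product of $a$ and $x$ is $a\cdot x$. A list may contain repeated entries. A partial function $u$ \emph{avoids} a partial function $\sigma$ if $u(b)\ne\sigma(b)$ wherever both are defined.

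\section{The Data Source Selection Problem and Its Hardness}
Let $\Theta$ be a set of $m$ states with a strictly positive prior $\mu$. In state $\theta$, source $i\in[n]$ emits signals from a finite alphabet with a strictly positive distribution $\ell_i(\cdot|\theta)$, independently across time and sources. For $\I\subseteq[n]$, let
\[
F_\theta(\I)=\{q\in\Theta:\ \ell_i(\cdot|q)=\ell_i(\cdot|\theta)\ \ \forall i\in\I\},\qquad
F^c_\theta(\I)=\Theta\setminus F_\theta(\I)=\bigcup_{i\in\I}F^c_\theta(i).
\]
The sets $F_\theta(\I)$ partition $\Theta$, and we call them the \emph{classes} of $\I$. Any partition can be realized by one source with binary signals, by giving different parts different biases. By \cite[Lemma~1]{YMS}, if $\theta$ is true and $\I$ is selected, the total variation distance from the posterior to the point mass at $\theta$ converges almost surely to
\[
e_\theta(\I)=1-\frac{\mu(\theta)}{\mu(F_\theta(\I))}.
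\]

\begin{problem}[BLDS \cite{YMS}]
Given the prior, the sources, costs $h_i>0$ and bounds $R_\theta\in[0,1]$, minimize $h(\I)$ over the sets $\I\subseteq[n]$ with $e_\theta(\I)\le R_\theta$ for all $\theta\in\Theta$.
\end{problem}

Sets that meet all the bounds are \emph{feasible}, and $\I^*$ denotes an optimal one. To exclude trivial cases, we assume that $m\ge3$, $n\ge2$, $[n]$ is feasible and $\emptyset$ is not. Put $R_{\max}=\max_\theta R_\theta$ and
\[
K=\min\Big\{m,\Big\lfloor\frac1{1-R_{\max}}\Big\rfloor\Big\},
\]
with $K=m$ if $R_{\max}=1$.

\begin{lemma}\label{lem:basic}
Every class of a feasible set has at most $K$ states. Moreover, $|\I^*|\le m-1$.
\end{lemma}
\begin{proof}
If $\theta$ is a least likely state in a class $C$ of a feasible set $\I$, then $1-1/|C|\le e_\theta(\I)\le R_{\max}$. For the second claim, add the sources of $\I^*$ one at a time. Each increases the number of classes, since otherwise it could be deleted.
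\end{proof}

Our lower bound follows the scheme that Feige \cite{Feige} and Moshkovitz \cite{Moshkovitz} used for set cover. The additional idea is that a nonuniform prior can express a disjunction of two covering requirements, and the logarithmic gaps of the two requirements add up. We reduce from the following problem.

\begin{problem}[Label Cover]
We are given vertex sets $V,V'$, an alphabet $\Sigma$, and a probability distribution on edges $e=(v_e,v'_e,\pi_e)$, where $v_e\in V$, $v_e'\in V'$ and $\pi_e$ is a partial function from $\Sigma$ to $\Sigma$. A labeling of the vertices satisfies $e$ if $\pi_e$ maps the label of $v_e$ to that of $v'_e$. The value of the instance is the largest probability with which a labeling satisfies a random edge.
\end{problem}

\begin{theorem}[{\cite[Corollary~1.4]{DS}}]\label{thm:DS}
For every constant $c>0$, given a label cover instance of size $N$ with at most $N$ labels, it is NP-hard to decide whether its value is $1$ or at most $(\log N)^{-c}$.
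\end{theorem}

We also need a two-sided form of Feige's partition systems. Its construction uses the splitter technique of Naor, Schulman and Srinivasan \cite{NSS} and the hash functions of \cite{FKS}. For fixed $N$ and $D$, a \emph{gadget} consists of a partition $[N]=\Sigma_1\cup\Sigma_2$, in which a part may be empty, and two lists $U_1,U_2$, where the entries of $U_s$ are functions $\Sigma_s\to[D]$.

\begin{lemma}\label{lem:gadget}
Fix an integer $D\ge2$. Let $N,k\ge2$ and $0\le t\le k/2$ be integers, and put $\rho=D/(D-1)$ and $M=\lfloor k\rho^k\ln(Dk^4)\rfloor+1$. In time polynomial in $N$, $M^k$ and $k^k$, one can construct a list of $P$ gadgets, each with $|U_1|=|U_2|=M^t$, such that:

\noindent(a) $M^{k-2t}\le P\le 2N(k^4+1)^kM^{k-2t}$;

\noindent(b) for each partial function $\sigma$ from $[N]$ to $[D]$ defined on at most $k^2$ points, some gadget has entries $u_1\in U_1$ and $u_2\in U_2$ that both avoid $\sigma$.
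\end{lemma}
\begin{proof}
Let $Y=\{0,\dots,k^4-1\}$. There are at most $(Dk^4)^k$ partial functions from $Y$ to $[D]$ defined on exactly $k$ points. A uniformly random function $Y\to[D]$ avoids each of them with probability $\rho^{-k}$. By the method of conditional expectations, we can repeatedly find a function that avoids at least a $\rho^{-k}$ fraction of those not yet avoided. Since $(Dk^4)^k\exp(-M\rho^{-k})<1$, we obtain a list $\mathcal T$ of $M$ functions such that every partial function on at most $k$ points is avoided by one of them.

Choose a prime $p$ with $N<p\le2N$, and let $\eta_\alpha(b)=(\alpha b\bmod p)\bmod k^4$ for $\alpha\in[p-1]$. If $b\ne b'$ collide, then $(\alpha b\bmod p)-(\alpha b'\bmod p)$ is a nonzero multiple of $k^4$ of absolute value less than $p$. There are at most $2(p-1)/k^4$ such multiples, and each determines $\alpha$. A set of at most $k^2$ points has fewer than $k^4/2$ pairs, so some $\eta_\alpha$ is injective on it.

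We make one gadget for each choice of $\alpha$, of a division of $Y$ into consecutive, possibly empty intervals $Y_1,\dots,Y_k$, and of entries $T_{2t+1},\dots,T_k$ of $\mathcal T$. This gives (a). Every further choice of $T_1,\dots,T_{2t}\in\mathcal T$ defines a function $u$ on $[N]$ by
\[
u(b)=T_j(\eta_\alpha(b))\quad\text{when }\eta_\alpha(b)\in Y_j .
\]
Let $\Sigma_2=\eta_\alpha^{-1}(Y_1\cup\dots\cup Y_t)$ and $\Sigma_1=[N]\setminus\Sigma_2$. Let $U_2$ list the restrictions $u|_{\Sigma_2}$ as $T_1,\dots,T_t$ vary, and let $U_1$ list the restrictions $u|_{\Sigma_1}$ as $T_{t+1},\dots,T_{2t}$ vary.

For (b), take $\eta_\alpha$ injective on the domain of $\sigma$, and take intervals that each contain at most $k$ of the hashed points. On each interval, choose $T_j$ to avoid the partial function induced by $\sigma$. Then $u$ avoids $\sigma$, and so do its two restrictions.
\end{proof}

\begin{theorem}\label{thm:hard}
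Fix $\gamma\in[0,1]$ and $\epsilon\in(0,1)$. It is NP-hard to approximate BLDS within $(1+\gamma-\epsilon)\ln m$ on instances with $R_{\max}\le1-m^{-\gamma}$. This holds with unit costs, binary signals, a common error bound, and a prior that takes at most two values.
\end{theorem}
\begin{proof}
After decreasing $\gamma$ and $\epsilon$ slightly, we may assume that $\gamma$ is rational. Let $D$ be a large constant. Take an instance from Theorem~\ref{thm:DS} with $c=3$, $\Sigma\subseteq[N]$ and $N$ large, and delete the edges of probability zero. Replace each $v\in V$, of marginal probability $p_v$, by $\lceil N^2p_v\rceil$ copies that share the probability of each of its edges equally. The value is unchanged, because a labeling of the copies is a randomized labeling of the original vertices. Now $|V|\le N^2+N$, every $v\in V$ has probability at most $N^{-2}$, and there are at most $N^3$ edges. Apply Lemma~\ref{lem:gadget} with
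\[
k=\big\lceil D^2\sqrt{\ln N}\big\rceil,\qquad t=\Big\lfloor\frac{\gamma k}{1+\gamma}\Big\rfloor .
\]
Both $M^k$ and $k^k$ are bounded by polynomials in $N$.

\emph{Construction.} A \emph{star} is a tuple $(e_1,\dots,e_D)$ of edges, not necessarily distinct, with the same endpoint in $V'$. For each star and each gadget, create a \emph{group} of states. It has one \emph{light} state for each entry of $U_1$ and one \emph{heavy} state for each entry of $U_2$. The prior is proportional to $1$ on light states and to $M^t$ on heavy states. The common error bound is $R=1-M^{-t}$, so $K=M^t$.

There is a unit-cost source for each $(v,a)\in V\times\Sigma$. In a group with star $(e_1,\dots,e_D)$, this source \emph{marks} the state $u$ if, for some $j\in[D]$, we have $v_{e_j}=v$ and $u(\pi_{e_j}(a))$ is defined and equals $j$. The source distinguishes different groups. It splits each group into the marked light states, the marked heavy states, and the unmarked states. We claim that
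\begin{equation}\label{eq:or}
\I\text{ is feasible}\iff\text{in every group, $\I$ marks all light states or all heavy states.}
\end{equation}
If the right side holds, every class lies in one group and contains states of one kind. It then has at most $K$ equally likely states, and all errors are at most $R$. Otherwise an unmarked light state shares its class with an unmarked heavy state, and its error is at least $1-1/(K+1)>R$.

\emph{Completeness.} Suppose that labels $a_v$ and $b_{v'}$ satisfy all edges, and select the sources $(v,a_v)$. Consider a group whose star has endpoint $v'$, and let $b_{v'}\in\Sigma_s$. Each $u\in U_s$ is marked by the source selected at $v_{e_j}$, where $j=u(b_{v'})$. By \eqref{eq:or}, the optimum is at most $N^2+N$.

\emph{Soundness.} Suppose that the value is at most $(\log N)^{-3}$ and that $|\I|\le(1-1/D)k^2N^2/D$. Let $\Lambda(v)=\{a:(v,a)\in\I\}$. Draw $v'$ from its marginal distribution, and draw $e_1,\dots,e_D$ independently conditioned on $v'$. Call this star \emph{small} if $\sum_j|\Lambda(v_{e_j})|\le k^2$. The sum has expectation at most $D|\I|/N^2\le(1-1/D)k^2$, so the star is small with probability at least $1/D$.

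Let $B_j=\pi_{e_j}(\Lambda(v_{e_j}))$. For fixed $j\ne j'$, let $\xi$ be the probability that the star is small and $B_j\cap B_{j'}\neq\emptyset$. Label each $v$ uniformly from $\Lambda(v)$. Independently, label each $v'$ by drawing an edge $e$ conditioned on $v'$ and applying $\pi_e$ to a fresh uniform element of $\Lambda(v_e)$. Use arbitrary labels where these rules are undefined. This labeling satisfies a random edge with probability at least $\xi/k^4$. Hence $\xi\le k^4(\log N)^{-3}=o(1)$.

For large $N$ we have $D^2\xi<1/D$, so some small star has pairwise disjoint sets $B_j$. Define $\sigma(b)=j$ for $b\in B_j$. By Lemma~\ref{lem:gadget}(b), some group of this star has a light state and a heavy state that avoid $\sigma$. A state $u$ marked by $\I$ has $u(b)=j=\sigma(b)$ for some $j$ and some $b\in B_j$. Thus neither state is marked, and $\I$ is infeasible.

\emph{Parameters.} We have $m\ge M^{k-t}$ and $t\le\gamma(k-t)$, so $M^t\le m^\gamma$, as required. There are at most $N^{3D}$ stars, and $\ln\rho\le1/(D-1)$. Therefore
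\[
\ln m\le(k-t)k\ln\rho+(3D+1)\ln N+O(k\ln k)
\le k^2\Big(\frac1{(1+\gamma)(D-1)}+\frac4{D^3}+o(1)\Big).
\]
The optima in the two cases differ by a factor of at least
\[
\frac{1-1/D}{1+1/N}\cdot\frac{k^2}{D}\ \ge\ \big(1+\gamma-O(1/D)-o(1)\big)\ln m .
\]
Choosing $D$ large in terms of $\epsilon$ completes the proof.
\end{proof}

\section{Truncated Entropy and Greedy Algorithms for BLDS}
In this section, we first construct a function that measures progress toward the class size bound of Lemma~\ref{lem:basic}. It suffices on its own for a uniform prior and a common error bound. We then combine it with a rounding procedure to treat all instances.

\begin{definition}
For $\I\subseteq[n]$ and $i\in[n]$, let
\[
G(\I)=\sum_{\theta\in\Theta}\ln_+\frac{|F_\theta(\I)|}{K},\qquad \Delta_i(\I)=G(\I)-G(\I\cup\{i\}).
\]
\end{definition}

The difference $G(\emptyset)-G(\I)$ equals $\sum_\theta\min\{\ln(m/|F_\theta(\I)|),\ln(m/K)\}$. This is $m$ times the entropy of the class of a uniformly random state, with the information in each outcome capped at $\ln(m/K)$. The next lemma shows that the cap preserves submodularity.

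\begin{lemma}\label{lem:entropy}
(a) If $\I\subseteq\J$, then $\Delta_i(\I)\ge\Delta_i(\J)\ge0$.

\noindent(b) Every nonzero value of $G$ or of $\Delta_i$ is at least $1$.

\noindent(c) If $\J$ is feasible, then $\sum_{i\in\J}\Delta_i(\I)\ge G(\I)$ for every $\I$.
\end{lemma}
\begin{proof}
For a nonnegative vector $v$ with coordinate sum $|v|$ and for $\tau\ge0$, put
\[
\Gamma_\tau(v)=\sum_s\min\Big\{v_s\ln\frac{|v|}{v_s},\ \tau v_s\Big\},
\]
where terms with $v_s=0$ are zero. By the log-sum inequality, $v_s\ln(|v|/v_s)$ is concave in $v$. Thus $\Gamma_\tau$ is concave and positively homogeneous, and hence superadditive. It is also nondecreasing in $\tau$. Let $\Gamma(v)$ be its value at $\tau=\ln_+(|v|/K)$. Considering the cases $v_s\ge K$ and $v_s<K$ gives
\[
\Gamma(v)=\sum_sv_s\Big(\ln_+\frac{|v|}K-\ln_+\frac{v_s}K\Big).
\]
With $\tau=\ln_+(|v+v'|/K)$, we obtain
\begin{equation}\label{eq:super}
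\Gamma(v)+\Gamma(v')\le\Gamma_\tau(v)+\Gamma_\tau(v')\le\Gamma_\tau(v+v')=\Gamma(v+v').
\end{equation}

For $C\subseteq\Theta$, let $v^C$ list the sizes of the intersections of $C$ with the classes of source $i$. Then $\Delta_i(\I)=\sum_C\Gamma(v^C)$, where $C$ runs over the classes of $\I$. Each class of $\I$ is a disjoint union of classes of $\J$, and $v^C$ is additive in $C$. So (a) follows from \eqref{eq:super}.

If $\Gamma(v^C)>0$, then $y=|C|\ge K+1$ and every $v_s^C\le y-1$. Hence $\Gamma(v^C)\ge y\ln\frac y{y-1}\ge1$. Likewise, a class of size $y>K$ contributes $y\ln(y/K)\ge1$ to $G$. This proves (b). For (c), Lemma~\ref{lem:basic} gives $G(\I\cup\J)=0$. Add the sources of $\J$ to $\I$ one at a time and apply (a).
\end{proof}

Both cost analyses use the standard estimate behind greedy covering bounds \cite{Wolsey}. If $y_0\ge\dots\ge y_{T-1}\ge1$ and $y_T=0$, then
\begin{equation}\label{eq:greedy}
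\sum_{t=0}^{T-1}\frac{y_t-y_{t+1}}{y_t}\le1+\sum_{t=0}^{T-2}\ln\frac{y_t}{y_{t+1}}\le1+\ln y_0 .
\end{equation}

\subsection{Fast Greedy Algorithm for a Uniform Prior}
Suppose that the prior is uniform and that all error bounds are equal. A set is then feasible exactly when its classes have at most $K$ states, that is, when $G(\I)=0$. Algorithm~\ref{alg:fast} reduces $G$ greedily. It saves queries by lazy evaluation \cite{Minoux} with a multiplicative tolerance, as in \cite{CKW,BV}.

\begin{algorithm}[ht]
\caption{Entropy Greedy Algorithm}\label{alg:fast}
\textbf{Input:} an instance with a uniform prior and a common error bound, $\epsilon\in(0,1)$\\
\textbf{Output:} a feasible set $\I$
\begin{algorithmic}[1]
\State $\I\gets\emptyset$, and $u_i\gets\Delta_i(\emptyset)$ for all $i\in[n]$
\While{$G(\I)>0$}
  \State choose $i$ maximizing $u_i/h_i$
  \If{$\Delta_i(\I)\ge(1-\epsilon)u_i$}
    \State $\I\gets\I\cup\{i\}$, $u_i\gets0$
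  \Else
    \State $u_i\gets\Delta_i(\I)$
  \EndIf
\EndWhile
\State \textbf{return} $\I$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fast}
For a uniform prior, a common error bound and arbitrary costs, Algorithm~\ref{alg:fast} evaluates $G$ at $O(\frac n\epsilon\ln m)$ sets and returns a feasible set $\I$ with
\[
h(\I)\le\frac{1}{1-\epsilon}\Big(1+\ln m+\ln\ln\frac mK\Big)h(\I^*).
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:entropy}(a) shows that $u_j\ge\Delta_j(\I)$ throughout. By part (c), the chosen source satisfies $u_i/h_i\ge G(\I)/h(\I^*)>0$. By part (b), it has $1\le u_i\le G(\emptyset)=m\ln(m/K)$. Each iteration multiplies $u_i$ by a factor of at most $1-\epsilon$, so a source is chosen at most $1+\epsilon^{-1}\ln G(\emptyset)$ times. This proves termination and the query bound. Every source that is added satisfies
\[
h_i\le\frac{h(\I^*)}{1-\epsilon}\cdot\frac{\Delta_i(\I)}{G(\I)} ,
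\]
and summing with \eqref{eq:greedy} gives the cost bound.
\end{proof}

\subsection{Greedy Rounding Algorithm for Arbitrary Priors}
Let $\beta_\theta=1-\mu(\theta)/(1-R_\theta)$ if $R_\theta<1$, and $\beta_\theta=0$ otherwise. As observed in \cite{YMS}, the constraint at $\theta$ is equivalent to $\mu(F_\theta^c(\I))\ge\beta_\theta$. For $A\subseteq\Theta$ and $q\in\Theta$, define
\begin{gather*}
r_\theta(A)=\beta_\theta-\mu(A),\\
\cN_\theta(A)=\{i:\mu(A\cup F^c_\theta(i))\ge\beta_\theta\},\qquad
\cE_\theta(q)=\{i:q\in F_\theta^c(i)\}.
\end{gather*}
Once the states in $A$ have been distinguished from $\theta$, the remaining demand is $r_\theta(A)$, and any one source in $\cN_\theta(A)$ meets it. Note that $\cN_\theta(A)$ grows with $A$.

The remaining demand can shrink through many scales without vanishing. To control this, we guide the greedy choice by a fractional selection $x\in\mathbb R_{\ge0}^n$. Following Carr, Fleischer, Leung and Phillips \cite{CFLP}, we either round $x$ or exhibit a valid inequality that it violates. Call $a\in[0,1]^n$ a \emph{cut} if $a(\J)\ge1$ for every feasible $\J$. The second family below consists of the knapsack-cover inequalities \cite{Wolsey,CFLP}.

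\begin{lemma}\label{lem:cuts}
The following vectors are cuts whenever their denominators are positive:
\[
a^{\I}_i=\frac{\Delta_i(\I)}{G(\I)},\qquad
a^{\theta,A}_i=\min\Big\{1,\frac{\mu(F_\theta^c(i)\setminus A)}{r_\theta(A)}\Big\}.
\]
\end{lemma}
\begin{proof}
The first claim is Lemma~\ref{lem:entropy}(c). For feasible $\J$, we have $\sum_{i\in\J}\mu(F_\theta^c(i)\setminus A)\ge\mu(F^c_\theta(\J))-\mu(A)\ge r_\theta(A)$. This remains true when each summand is capped at $r_\theta(A)$.
\end{proof}

Fix an integer $L\ge4$, and put
\[
\delta=\frac1L,\qquad\lambda=1-3\delta,\qquad W_j=3K(L+2)^{L-j}.
\]
Algorithm~\ref{alg:round} keeps, for each $\theta$, a set $A_\theta$ of states that are either distinguished from $\theta$ already or promised to be. Each promise is backed by a \emph{clause}, which is a set of sources that the output must intersect. The clause $\cN_\theta(A_\theta)\cup\cE_\theta(q)$ says that either the demand is met or $q$ is distinguished from $\theta$. Elements with large fractional coverage are also treated separately in \cite{IV,CIQVZ}. Here the sources in $\cN_\theta(A_\theta)$ count toward that coverage, and the separation is repeated whenever their $x$-mass has grown by $\delta$.

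Each state is \emph{waiting}, \emph{active} or \emph{finished}. An active state has a phase number $j_\theta$ and a copy $A_\theta^*$ of $A_\theta$ taken when the phase began. The greedy step uses the potential
\begin{equation}\label{eq:psi}
\Psi=W_0\big(L\,G(\I)+\#\{\text{waiting states}\}\big)
+\sum_{\theta\text{ active}}W_{j_\theta}\phi_\theta
+\#\{\text{clauses disjoint from }\I\},
\end{equation}
where clauses are counted with multiplicity and
\[
\phi_\theta=1+\frac{r_\theta(A_\theta)}{\delta\,r_\theta(A_\theta^*)}\ \text{ if }r_\theta(A_\theta)>0,\qquad\phi_\theta=0\ \text{ otherwise}.
\]
We write $\Psi^{+i}$ for the value that $\Psi$ would have immediately after line~\ref{ln:add} is executed with source $i$. That line changes no status or phase, and it increases no term of \eqref{eq:psi}.

\begin{algorithm}[ht]
\caption{Greedy Rounding}\label{alg:round}
\textbf{Input:} a BLDS instance, costs $c\in\mathbb R^n_{>0}$, a vector $x\in\mathbb R_{\ge0}^n$, an integer $L\ge4$\\
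\textbf{Output:} a feasible set, or a cut $a$ with $a\cdot x<1-\delta$
\begin{algorithmic}[1]
\State $\I\gets\emptyset$; every $\theta$ is waiting, with $A_\theta\gets\emptyset$ and $j_\theta\gets0$
\Loop
  \For{each waiting $\theta$ with $|F_\theta(\I)|\le3K$}
     \State \Call{Start}{$\theta$}
  \EndFor
  \For{each active $\theta$ with $r_\theta(A_\theta)\le0$ or $x(\cN_\theta(A_\theta))\ge x(\cN_\theta(A_\theta^*))+\delta$}\label{ln:restart}
     \State \Call{Start}{$\theta$}
  \EndFor
  \State \textbf{if} $\Psi=0$ \textbf{then} halt and output $\I$\label{ln:stop}
  \State \textbf{if} $G(\I)>0$ and $a^{\I}\cdot x<1-\delta$ \textbf{then} halt and output $a^{\I}$\label{ln:entropy}
  \State choose $i$ maximizing $(\Psi-\Psi^{+i})/c_i$\label{ln:choose}
  \State $\I\gets\I\cup\{i\}$, and $A_\theta\gets A_\theta\cup F_\theta^c(i)$ for all $\theta$\label{ln:add}
\EndLoop
\Statex
\Procedure{Start}{$\theta$}
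  \While{$r_\theta(A_\theta)>0$ and some $q\notin A_\theta$ has $x(\cN_\theta(A_\theta)\cup\cE_\theta(q))\ge\lambda$}
     \State record the clause $\cN_\theta(A_\theta)\cup\cE_\theta(q)$, and then set $A_\theta\gets A_\theta\cup\{q\}$
  \EndWhile
  \If{$r_\theta(A_\theta)\le0$}
     \State make $\theta$ finished
  \ElsIf{$a^{\theta,A_\theta}\cdot x<1-\delta$}
     \State halt the whole algorithm and output $a^{\theta,A_\theta}$
  \Else
     \State make $\theta$ active, $j_\theta\gets j_\theta+1$, $A^*_\theta\gets A_\theta$
  \EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:start}
We always have $j_\theta\le L$. A call of \textsc{Start} that does not halt the algorithm does not increase $\Psi$.
\end{lemma}
\begin{proof}
Suppose that a call leaves $\theta$ active. Then $\mu(A_\theta^*)<\beta_\theta\le1$, so some state lies outside $A_\theta^*$. Since the while loop has ended, $x(\cN_\theta(A_\theta^*))<\lambda$. By line~\ref{ln:restart}, this quantity grows by at least $\delta$ from one phase to the next. Hence $(j_\theta-1)\delta<1$, that is, $j_\theta\le L$.

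A call that begins with $r_\theta(A_\theta)\le0$ only removes a nonnegative term from $\Psi$. In any other call, $\theta$ initially contributes at least $W_j$, where $j=j_\theta$, either as a waiting state ($j=0$) or as an active one. Since $A_\theta\supseteq F_\theta^c(\I)$, the call records at most $|F_\theta(\I)|\le3K$ clauses. If $\theta$ becomes finished, its contribution is replaced by at most $3K\le W_j$. If it becomes active, then $j+1\le L$, and its contribution is replaced by at most
\[
3K+(1+L)W_{j+1}\le(L+2)W_{j+1}=W_j. \qedhere
\]
\end{proof}

The next lemma is the central estimate.

\begin{lemma}\label{lem:drift}
Whenever line~\ref{ln:choose} is reached, $\sum_ix_i(\Psi-\Psi^{+i})\ge\lambda\Psi$.
\end{lemma}
\begin{proof}
We prove the inequality for each term of \eqref{eq:psi}. A clause disjoint from $\I$ has $x$-mass at least $\lambda$, and adding any of its sources removes it from the count.

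Every waiting state has $|F_\theta(\I)|>3K$, so it contributes more than $1$ to $G(\I)$. The first term of \eqref{eq:psi} is therefore at most $W_0(L+1)G(\I)$. By line~\ref{ln:entropy}, its $x$-weighted decrease is at least $W_0L(1-\delta)G(\I)=W_0(L-1)G(\I)$. This suffices, since $(L-1)/(L+1)\ge\lambda$.

Now fix an active state $\theta$ and omit it from the subscripts. Write $S_i=F_\theta^c(i)$, $r=r(A)$, $r^*=r(A^*)$, $\cN=\cN(A)$, $\cN^*=\cN(A^*)$ and $\kappa=x(\cN^*)<\lambda$. By line~\ref{ln:restart}, we have $0<r\le r^*$ and $x(\cN\setminus\cN^*)<\delta$. When the phase began, $x$ passed the test $a^{\theta,A^*}\cdot x\ge1-\delta$. The sources in $\cN^*$ contribute exactly $\kappa$ to this inner product, so
\begin{equation}\label{eq:d1}
\sum_{i\notin\cN^*}x_i\,\mu(S_i\setminus A^*)\ge(1-\delta-\kappa)r^* .
\end{equation}
Because the while loop ended, $x(\cE(q)\setminus\cN^*)<\lambda-\kappa$ for all $q\notin A^*$. Hence
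\begin{equation}\label{eq:d2}
\sum_{i\notin\cN^*}x_i\,\mu\big(S_i\cap(A\setminus A^*)\big)
=\sum_{q\in A\setminus A^*}\mu(q)\,x(\cE(q)\setminus\cN^*)\le(\lambda-\kappa)(r^*-r).
\end{equation}
Finally, $\mu(S_i\setminus A)\le\mu(S_i\setminus A^*)<r^*$ for $i\notin\cN^*$, which gives
\begin{equation}\label{eq:d3}
\sum_{i\in\cN\setminus\cN^*}x_i\,\mu(S_i\setminus A)\le\delta r^* .
\end{equation}
Subtracting \eqref{eq:d2} and \eqref{eq:d3} from \eqref{eq:d1}, and using $\lambda=1-3\delta$, we get
\[
\sum_{i\notin\cN}x_i\,\mu(S_i\setminus A)\ \ge\ \delta r^*+(\lambda-\kappa)r\ \ge\ (\lambda-\kappa)(\delta r^*+r)=(\lambda-\kappa)\,\delta r^*\phi .
\]
A source $i\notin\cN$ lowers $\phi$ by $\mu(S_i\setminus A)/(\delta r^*)$, and a source in $\cN$ lowers it to zero. The $x$-weighted decrease of $\phi$ is thus at least $(\lambda-\kappa)\phi+x(\cN)\phi\ge\lambda\phi$.
\end{proof}

\begin{lemma}\label{lem:round}
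Algorithm~\ref{alg:round} halts after $O(Lm^4n)$ arithmetic operations. It outputs either a cut $a$ with $a\cdot x<1-\delta$, or a feasible set $\I$ with
\[
c(\I)\le\frac{1+\ln\Psi_0}{\lambda}\,(c\cdot x),\qquad\text{where }\ \Psi_0=3mK(L+2)^L(1+L\ln m).
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:drift} and averaging, the source chosen in line~\ref{ln:choose} satisfies
\begin{equation}\label{eq:step}
\frac{\Psi-\Psi^{+i}}{c_i}\ge\frac{\lambda\Psi}{c\cdot x}>0 .
\end{equation}
A source that splits no class of $\I$ changes neither $G$ nor any $A_\theta$. So the chosen source splits a class or meets a clause that was disjoint from $\I$. Each recorded clause enlarges some $A_\theta$, so there are at most $m^2$ clauses and $O(m^2)$ iterations. Outside \textsc{Start}, an iteration takes $O(m^2n)$ operations. There are at most $m(L+1)$ calls of \textsc{Start} and $m^2$ passes through its while loop, each costing $O(mn)$. This proves the time bound. The claim about cuts follows from Lemma~\ref{lem:cuts}.

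Suppose that a set $\J$ is output. Initially $\Psi\le\Psi_0$, and by Lemma~\ref{lem:entropy}(b) every positive value of $\Psi$ is at least $1$. By Lemma~\ref{lem:start}, the value of $\Psi$ at the next visit to line~\ref{ln:stop} is at most $\Psi^{+i}$. The cost bound now follows from \eqref{eq:step} and \eqref{eq:greedy}.

Since $\Psi=0$ at the end, $\J$ meets all clauses and every state is finished. Suppose, for a contradiction, that $\mu(F_\theta^c(\J))<\beta_\theta$ for some $\theta$. We show by induction that $A_\theta\subseteq F_\theta^c(\J)$ throughout the run. This holds initially, and line~\ref{ln:add} preserves it. When \textsc{Start} adds $q$, the recorded clause contains some $i\in\J$. If $i\in\cN_\theta(A_\theta)$, then $\mu(F_\theta^c(\J))\ge\mu(A_\theta\cup F_\theta^c(i))\ge\beta_\theta$, contrary to our assumption. Hence $i\in\cE_\theta(q)$ and $q\in F_\theta^c(\J)$, which completes the induction. But $\theta$ is finished, so $\mu(F_\theta^c(\J))\ge\mu(A_\theta)\ge\beta_\theta$, a contradiction.
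\end{proof}

It remains to find a cheap $x$ on which the rounding succeeds. Algorithm~\ref{alg:main} does this with the multiplicative weights method (see \cite{AHK}), which keeps the dependence on $n$ nearly linear. We count operations after the classes of the individual sources have been computed.

\begin{algorithm}[ht]
\caption{Algorithm for General BLDS Instances}\label{alg:main}
\textbf{Input:} a BLDS instance, an integer $L\ge4$\\
\textbf{Output:} a feasible set $\I$
\begin{algorithmic}[1]
\State $\bar h\gets$ the least cost for which $\{i:h_i\le\bar h\}$ is feasible
\State $c_0\gets\delta\bar h/m$, and $c_i\gets\max\{h_i,c_0\}$ for all $i\in[n]$
\For{$B=\bar h,\ (1+\delta)\bar h,\ (1+\delta)^2\bar h,\dots$}
  \State $w_i\gets1$ for all $i\in[n]$
  \For{$1+\lfloor4B\ln n/(\delta^2c_0)\rfloor$ rounds}
    \State run Algorithm~\ref{alg:round} with $x_i=Bw_i/(c_i\,w([n]))$
    \State \textbf{if} it outputs a set $\I$ \textbf{then return} $\I$
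    \State let $a$ be the cut that it outputs, and set $w_i\gets w_i(1+\delta c_0a_i/c_i)$ for all $i\in[n]$
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every BLDS instance and every integer $L\ge4$, Algorithm~\ref{alg:main} uses $O(L^5m^6\,n\ln n)$ arithmetic operations and returns a feasible set $\I$ with the following bounds.

\noindent(a) $\displaystyle h(\I)\le\frac{(1+1/L)^2}{1-3/L}\Big(1+\ln(3mK)+L\ln(L+2)+\ln(1+L\ln m)\Big)h(\I^*)$.

\noindent(b) If $L=\max\{4,\lceil\sqrt{\ln m/\ln\ln m}\,\rceil\}$, then $h(\I)\le\big(\ln(mK)+O(\sqrt{\ln m\ln\ln m})\big)h(\I^*)$, with an absolute implied constant.
\end{theorem}
\begin{proof}
Every feasible set contains a source of cost at least $\bar h$. As in Lemma~\ref{lem:basic}, the set $\{i:h_i\le\bar h\}$ has a feasible subset of at most $m-1$ sources. Thus $\bar h\le h(\I^*)\le(m-1)\bar h$. Since $|\I^*|<m$, we have $c(\I^*)\le h(\I^*)+\delta\bar h$, and so
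\begin{equation}\label{eq:cost}
\bar h\le c(\I^*)\le\min\{(1+\delta)h(\I^*),\ m\bar h\}.
\end{equation}

Consider a value $B\ge c(\I^*)$, and suppose that its first $T$ rounds produce cuts $a^1,\dots,a^T$. Put $g_i^t=c_0a_i^t/c_i\in[0,1]$. Round $t$ multiplies $w([n])$ by $1+\delta c_0(a^t\cdot x)/B$, where $a^t\cdot x<1-\delta$. After $T$ rounds, therefore,
\[
\ln w([n])\le\ln n+\delta(1-\delta)c_0T/B .
\]
Since each $a^t$ is a cut, $\sum_{i\in\I^*}c_i\sum_tg_i^t\ge c_0T$. Some $i\in\I^*$ thus has $\sum_tg_i^t\ge c_0T/B$. Using $\ln(1+\delta g)\ge\delta(1-\delta/2)g$ for $g\in[0,1]$, we obtain
\[
\ln w([n])\ge\ln w_i\ge\delta(1-\delta/2)c_0T/B .
\]
The two estimates give $T\le2B\ln n/(\delta^2c_0)$, which is less than the number of rounds allowed.

Consequently, the algorithm stops no later than at the first $B\ge c(\I^*)$, and this $B$ is at most $(1+\delta)c(\I^*)$. In every round $c\cdot x=B$. As $h(\I)\le c(\I)$, Lemma~\ref{lem:round} and \eqref{eq:cost} give feasibility and part (a). The ratio in (a) is
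\[
\ln(mK)+O\Big(\frac{\ln m}{L}+L\ln L+\ln\ln m\Big),
\]
which gives (b).

Finally, $B/c_0\le2Lm^2$ throughout, by \eqref{eq:cost}. Summing a geometric series bounds the total number of rounds by $O(L^4m^2\ln n)$. Each round costs $O(Lm^4n)$ by Lemma~\ref{lem:round}, and $\bar h$ is found by sorting the costs.
\end{proof}

\begin{remark}
For rational inputs, exact logarithms are not needed. In the definition of $G$, round each positive number $\ln(y/K)$, $y\in[m]$, upward to a rational with error at most $\delta/(20m)$. Zero values of $G$ and $\Delta_i$ remain zero. By Lemma~\ref{lem:entropy}(b), the other values have relative error at most $\delta/20$. Thus $a^{\I}(\I^*)\ge1-\delta/4$, and the argument above gives $T\le4B\ln n/(\delta^2c_0)$, which is still less than the number of rounds allowed. The initial potential grows by a factor of at most $2$, and the other arguments are unchanged. Hence the ratio in Theorem~\ref{thm:main}(b) is attained in polynomial time in the bit model.
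\end{remark}

\subsection{Interpretation of the Bounds}\label{sec:interpret}
Theorems~\ref{thm:hard} and~\ref{thm:main} together give the following.

\begin{corollary}
Fix $\gamma\in[0,1]$. On instances with $R_{\max}\le1-m^{-\gamma}$, BLDS has a polynomial-time $(1+\gamma+o(1))\ln m$-approximation. On all instances, it has a polynomial-time $(2+o(1))\ln m$-approximation. Unless $\mathrm P=\mathrm{NP}$, neither leading constant can be lowered.
\end{corollary}

For example, if no error bound exceeds a fixed constant below $1$, the ratio is $(1+o(1))\ln m$ for every prior. For a uniform prior and a common error bound, Theorem~\ref{thm:fast} with $\epsilon=1/\ln m$ gives the same ratio however large that bound is. In this last setting, the explicit bound of \cite{YMS} lies between $2\ln m$ and $1+3\ln m$.

A better analysis of the greedy algorithm of \cite{YMS} could not give Theorem~\ref{thm:main}. That algorithm repeatedly picks the source that removes the most remaining demand per unit cost. Let $k\ge2$, and take states $\theta,q_0,q_1,\dots,q_k$ with prior weights proportional to
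\[
1,\quad 2^k-1,\quad 2^{k-1},\quad 2^{k-2},\ \dots,\ 1 .
\]
Let $R_\theta=1-2^{-k}$ and let all other bounds be $1$, so that weight $2^k-1$ must be distinguished from $\theta$. Source $j$ separates $q_j$ from all other states. Source $0$ costs $2$ and is feasible on its own, and the other sources cost $1$. After sources $1,\dots,j-1$ are chosen, source $j$ gains $2^{k-j}$ per unit cost, while source $0$ gains $2^{k-j}-\frac12$. The algorithm therefore buys sources $1,\dots,k$, and its ratio is $(m-2)/2$.

Our guarantees concern the worst case, and the instance-dependent bounds of \cite{YMS} can be smaller on particular inputs. Running their standard greedy algorithm as well and keeping the cheaper set preserves both guarantees. Our methods use the structure of BLDS and do not address submodular functions given only by a value oracle.

\section{Conclusion}
We determined the leading term of the best polynomial-time approximation ratio for BLDS, assuming $\mathrm P\ne\mathrm{NP}$. It rises from $\ln m$ to $2\ln m$ as the largest error bound approaches $1$, and it is attained deterministically, with exact feasibility, in time nearly linear in the number of sources. We have not determined the optimal lower-order term or optimized the dependence of the running time on $m$. For a uniform prior with unrestricted state-dependent error bounds, our results place the threshold between $\ln m$ and $2\ln m$, and its value remains open.

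\begin{thebibliography}{99}
\bibitem{AHK} S. Arora, E. Hazan and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory of Computing}, 8, 2012.
\bibitem{BV} A. Badanidiyuru and J. Vondr\'ak. Fast algorithms for maximizing submodular functions. In \emph{SODA}, 2014.
\bibitem{BCK} T. Bajpai, C. Chekuri and P. Kulkarni. Covering a few submodular constraints and applications. arXiv:2507.09879, 2025.
\bibitem{BDK} P. Berman, B. DasGupta and M.-Y. Kao. Tight approximability results for test set problems in bioinformatics. \emph{J. Comput. Syst. Sci.}, 71(2):145--162, 2005.
\bibitem{BGS} J. Bhargav, M. Ghasemi and S. Sundaram. Submodular information selection for hypothesis testing with misclassification penalties. arXiv:2405.10930, 2024.
\bibitem{CFLP} R. Carr, L. Fleischer, V. Leung and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In \emph{SODA}, 2000.
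\bibitem{CIQVZ} C. Chekuri, T. Inamdar, K. Quanrud, K. Varadarajan and Z. Zhang. Algorithms for covering multiple submodular constraints and applications. \emph{J. Comb. Optim.}, 44, 2022. See also arXiv:1907.04413.
\bibitem{CQ} C. Chekuri and K. Quanrud. On approximating (sparse) covering integer programs. In \emph{SODA}, 2019.
\bibitem{CHS} A. Chen, D. Harris and A. Srinivasan. Partial resampling to approximate covering integer programs. In \emph{SODA}, 2016.
\bibitem{CHW} X. Chen, X. Hu and C. Wang. Approximability of the minimum weighted doubly resolving set problem. arXiv:1404.4676, 2014.
\bibitem{CKW} G. Cormode, H. Karloff and A. Wirth. Set cover algorithms for very large datasets. In \emph{CIKM}, 2010.
\bibitem{DS} I. Dinur and D. Steurer. Analytical approach to parallel repetition. In \emph{STOC}, 2014. Numbering as in arXiv:1305.1979.
\bibitem{Feige} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45(4):634--652, 1998.
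\bibitem{FKS} M. Fredman, J. Koml\'os and E. Szemer\'edi. Storing a sparse table with $O(1)$ worst case access time. \emph{J. ACM}, 31(3), 1984.
\bibitem{IV} T. Inamdar and K. Varadarajan. On the partition set cover problem. arXiv:1809.06506, 2018.
\bibitem{Minoux} M. Minoux. Accelerated greedy algorithms for maximizing submodular set functions. In \emph{Optimization Techniques}, Springer, 1978.
\bibitem{Moshkovitz} D. Moshkovitz. The projection games conjecture and the NP-hardness of $\ln n$-approximating set-cover. \emph{Theory of Computing}, 11(7):221--235, 2015.
\bibitem{NSS} M. Naor, L. Schulman and A. Srinivasan. Splitters and near-optimal derandomization. In \emph{FOCS}, 1995.
\bibitem{Wolsey} L. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. \emph{Combinatorica}, 2(4):385--393, 1982.
\bibitem{YMS} L. Ye, A. Mitra and S. Sundaram. Near-optimal data source selection for Bayesian learning. arXiv:2011.10712, 2020.
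\end{thebibliography}

\section{Appendix}
\subsection{Extension to Multiple Coverage Constraints}
Consider $n$ items with positive costs and $s$ constraints. Constraint $\theta$ has a universe of at most $d$ elements, nonnegative weights $\mu_\theta$ on it, and a subset $S_{\theta,i}$ for each item $i$. It requires $\mu_\theta(\bigcup_{i\in\I}S_{\theta,i})\ge\beta_\theta$. We assume that $[n]$ satisfies all constraints and that $sd\ge3$. This model contains the problem of covering coverage functions \cite{CIQVZ} and the minimum-cost problem with total penalties in \cite{BGS}.

\begin{corollary}
This problem has a deterministic polynomial-time algorithm with ratio
\[
\ln(sd)+O\big(\sqrt{\ln(sd)\ln\ln(sd)}\big).
\]
For every $\epsilon\in(0,1)$, the ratio $(1-\epsilon)\ln(sd)$ is NP-hard to achieve, even if $d=2s$ and all constraints share one universe and one family of sets.
\end{corollary}
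\begin{proof}
In Algorithm~\ref{alg:round}, replace $F_\theta^c(i)$ by $S_{\theta,i}$ and $\mu$ by $\mu_\theta$. Set $G\equiv0$, start every constraint in the first iteration, and use $W_j=d(L+2)^{L-j}$. A call of \textsc{Start} now records at most $d$ clauses. The arguments about clauses and active states in Lemmas~\ref{lem:cuts}--\ref{lem:round} use no other property of the sets, so they apply with $\Psi_0=sd(L+2)^L$. Each chosen item enlarges some $A_\theta$ or meets a new clause, so there are $O(sd)$ iterations. A minimal feasible set has at most $sd$ items. We may therefore replace $m$ by $sd+1$ in Algorithm~\ref{alg:main}, in \eqref{eq:cost} and in the choice of $L$. This gives the upper bound.

For the lower bound, take the instance of Theorem~\ref{thm:hard} with $\gamma=1$. The universe is $\Theta$, and each source covers the states that it marks. For each light state $u$, introduce a constraint with demand $K$ that gives weight $K$ to $u$, weight $1$ to each of the $K$ heavy states in its group, and weight $0$ to all other states. These constraints together are the right side of \eqref{eq:or}. Here $d=m$ and $s=m/2$, and the gap is at least $(2-\epsilon)\ln m\ge(1-\epsilon)\ln(sd)$.
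\end{proof}

\end{document}
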